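\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}

\newcommand{\ve}{\varepsilon}
\newcommand{\gm}{\gamma}
\newcommand{\sg}{\sigma}
\newcommand{\dl}{\delta}
\newcommand{\cf}{{\cal F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fl}[1]{\lfloor #1\rfloor_2}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Truncated Stochastic Approximation with Prescribed Step-Sizes: Convergence and Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct, in each dimension, one non-random sequence of state-dependent matrix step-sizes and moving bounds that solves a wide class of root-finding problems. The truncated Robbins--Monro procedure converges almost surely to a zero of the regression function, with no sign, stability or uniqueness condition. If the limit is a regular zero, the last iterate is asymptotically efficient, although the Jacobian is unknown and the iterate is the only variable of the recursion. If the limit is a zero of order $l$, the rate is $t^{-1/(2l)}$ up to logarithms. We assume that the function is locally Lipschitz and has a zero of some exact order. The errors are martingale differences with more than two moments and one coordinate satisfying an anti-concentration bound. The constants in these assumptions may grow polynomially with the state. The step-sizes are discontinuous, and the results are purely asymptotic.
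\end{abstract}

\begin{center}
Keywords: {\small Stochastic approximation, Recursive estimation, Asymptotic efficiency}
\end{center}

\section{Introduction}

The stochastic approximation (SA) method of Robbins and Monro \cite{RM} looks for a zero of an unknown function $R:\RR^m\to\RR^m$ by adding, at each step, a multiple of the latest noisy measurement to the current guess. Much of its appeal is that nothing but the guess has to be carried forward. Accounts of the theory can be found in \cite{Bor} and \cite{Lai}. Motivated by statistical estimation, Sharia \cite{Sh} studied procedures which include
\begin{equation}\label{SA}
Z_t=\big[\,Z_{t-1}+\gm_t(Z_{t-1})\{R(Z_{t-1})+\ve_t\}\,\big]_{U_t},\qquad t=1,2,\dots
\end{equation}
Here the step-size $\gm_t(z)$ is a matrix which depends on the state, and $[\,\cdot\,]_{U_t}$ is the projection on a moving convex set. In this paper we ask what \eqref{SA} can achieve when the functions $\gm_t(\cdot)$ and the sets $U_t$ are {\em prescribed}, that is, non-random and chosen without knowledge of $R$ or of the errors.

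The usual theory needs two kinds of knowledge about $R$. Convergence to a zero $z^0$ is derived from a condition such as $(z-z^0)^TR(z)\le0$, or from some other Lyapunov function. This remains so when truncations are used, as in \cite{Andr}, \cite{AV}, \cite{CZ}, \cite{Sh} and \cite{SZ1}. For efficiency one also needs the Jacobian $J=R'(z^0)$. The Newton step-size $\gm_t=-J^{-1}/t$ leads to
\begin{equation}\label{eff}
\sqrt t\,(Z_t-z^0)=-J^{-1}\frac1{\sqrt t}\sum_{s=1}^t\ve_s+o_P(1)
\end{equation}
(see \cite{SZ2} for truncated procedures), and we call a procedure {\em efficient} if \eqref{eff} holds. For linear $R$ and independent $N(0,\Sigma)$ errors, the resulting covariance $J^{-1}\Sigma(J^{-1})^T$ is the Cram\'er--Rao bound of the problem in which $J$ is known.

In a parametric model the Jacobian is a known function of the parameter, and this is the reason for state-dependent step-sizes in \cite{Fab} and \cite{Sh}. When it is unknown, the established remedies add variables to the recursion. Venter \cite{Ven}, Lai and Robbins \cite{LR} and Wei \cite{Wei} carry an estimate of $J$. Ruppert \cite{Rup2} and Polyak and Juditsky \cite{PJ} carry an average of the iterates; see \cite{Ng} for a recent use of averaging in nonlinear moment models. The sign condition can be relaxed by estimating derivatives and descending along $|R|^2$ \cite{Rup1}, but local minima of $|R|^2$ then become an obstacle. In control theory, unknown signs are handled by additional dynamics \cite{Nus} or by oscillating feedback \cite{SK}.

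We show that a single prescribed sequence $(\gm_t,U_t)$ can do without both kinds of knowledge. Suppose that $R$ is locally Lipschitz and that $|R(z)|\asymp|z-z^0|^l$ near at least one point $z^0$, for some $l\ge1$. Suppose that the errors are martingale differences with conditional moments of some order $p>2$, and that their first coordinate has, for instance, a bounded conditional density. All these bounds may grow polynomially with the state. Theorem \ref{Main} then gives the following.
\begin{description}
\item[(1)] $Z_t$ converges almost surely to a zero of $R$, from any starting value.
\item[(2)] If this zero has order $l$, the error is $O(t^{-1/(2l)})$ up to a power of $\log t$.
\item[(3)] If $R$ is continuously differentiable near this zero and its Jacobian there is invertible, then \eqref{eff} holds, whatever the eigenvalues of the Jacobian.
\end{description}
We know of no earlier result which gives \eqref{eff} for an arbitrary unknown $J$ with prescribed step-sizes. These statements follow from a more general one, Theorem \ref{Sim}: the recursion \eqref{SA} can reproduce any adaptive sampling scheme of a certain finite-state type, at the cost of a vanishing proportion of the observations.

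The idea is to keep the state of such a scheme in the fine position of $Z_t$. Storing information in the digits of a real number is an old device (see, e.g., \cite{Moore}), and Abbe and Sandon \cite{AS} have emulated algorithms by gradient descent on a specially designed network. In \eqref{SA}, however, $R$ is not ours to design, and every increment is a multiple of a fresh noisy measurement. Near a zero the iterate is almost a martingale, so it cannot simply be sent to a chosen point $a$. We use the noise to take it there. With the step-size $\pm c(z-a)e_1^T$, the vector $Z_t-a$ is multiplied by random factors $1\pm cy_t$, whose product tends to zero. This is the familiar effect of stabilisation by noise (cf.\ \cite{ACW}). Alternating signs cancel the unknown drift to first order, and on long moves a truncation centred at $a$ prevents escape. While it travels, the iterate cannot remember its destination. We therefore give each destination its own time slot, using the clock as in the time-varying rules of Cover \cite{Cov}.

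The step-sizes obtained in this way are highly irregular, and the asymptotic regime sets in extremely late. The results describe the power of the class \eqref{SA} and are not a proposal for computation. Proposition \ref{Nec} shows that some irregularity is unavoidable.

The plan is as follows. Section 2.1 contains the assumptions. In Section 2.2 we prove the simulation theorem, and in Section 2.3 we deduce convergence and efficiency. Examples are given in Section 2.4, and three technical arguments are collected in Section 3.

\section{Convergence and efficiency}

\subsection{Main objects and notation}\label{MON}

We work on a probability space with a filtration $(\cf_t)_{t\ge0}$. The Euclidean norm is $|\cdot|$, the maximum norm is $|\cdot|_\infty$, and the operator norm is $\|\cdot\|$. We write $B(a,r)$ for a closed Euclidean ball and $e_1,\dots,e_m$ for the coordinate vectors. Consider
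\begin{equation}\label{TSA}
Z_t=\big[Z_{t-1}+\gm_t(Z_{t-1})Y_t\big]_{U_t},\qquad Y_t=R(Z_{t-1})+\ve_t,
\end{equation}
where $Z_0\in\RR^m$ is arbitrary, $\ve_t$ is $\cf_t$-measurable and $E\{\ve_t\mid\cf_{t-1}\}=0$. The law of $\ve_t$ may depend on the whole past. We assume that the following conditions hold for some $p\in(2,3]$, some $\alpha>0$ and some function $H(u)=C_0(1+u)^q$ with $C_0,q>0$. None of these is known to the procedure.
\begin{description}
\item[(R)] $|R(z)-R(z')|\le H(u)|z-z'|$ for all $u>0$ and $z,z'\in B(0,u)$.
\item[(E1)] $E\{|\ve_t|^p\mid\cf_{t-1}\}\le H(|Z_{t-1}|)$.
\item[(E2)] $P\{|e_1^T\ve_t-y|\le d\mid\cf_{t-1}\}\le H(|Z_{t-1}|)\,d^\alpha$ for all $y\in\RR$ and $d>0$.
\end{description}
For example, (E1) and (E2) hold for i.i.d.\ errors with more than two moments whose first coordinate has a bounded density.

A zero $z^0$ of $R$ has {\em order} $l$, where $l\ge1$ is real, if
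$$
c_1|z-z^0|^l\le|R(z)|\le c_2|z-z^0|^l
$$
near $z^0$ for some $c_1,c_2>0$. It is {\em regular} if $R$ is continuously differentiable near $z^0$ and $R'(z^0)$ is invertible. Regular zeros have order 1. Zeros which have an order are isolated, so there are at most countably many of them.

We divide time into rounds. Put
$$
n_j=\lceil e^{\sqrt j}\rceil,\qquad N_i=n_{\lfloor i/(m+1)\rfloor},\qquad T_i=\sum_{0\le k<i}N_k,\qquad u_i=\log\log i .
$$
{\em Round} $i$ consists of the $N_i$ times $T_i<t\le T_{i+1}$, and $\bar\ve_i$ is the mean of $\ve_t$ over this round. Since $\log N_i\asymp\sqrt i$, every power of $i$ is $N_i^{o(1)}$, while $e^{-i}$ is eventually smaller than every power of $1/N_i$.

A {\em programme} specifies, for all large $i$, a non-empty finite set $S_i$ of states and a Borel map $\Phi_i:S_i\times\RR^m\to S_{i+1}$. Each $\sg\in S_i$ has a {\em design point} $x(\sg)\in B(0,u_i)$ and a {\em reach} $r(\sg)\in[1/N_i,4u_i]$, which is an integer power of 2. We require, for some constant $b$:
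\begin{description}
\item[(P1)] if $\sg'=\Phi_i(\sg,y)$, then $|x(\sg')-x(\sg)|\le r(\sg')$;
\item[(P2)] for each $r$, any ball of radius $r$ contains the design points of at most $i^b$ states of $S_i$ with reach $r$.
\end{description}
Thus a programme samples at $x(\sg)$ during a round, reads the mean measurement $y$, and passes to the state $\Phi_i(\sg,y)$. Conditions (P1) and (P2) limit the relative precision of its moves and the size of its additional memory.

\medskip
\noindent{\bf\em Convention.}

\noindent$\bullet$ {\em A property holds eventually if, with probability one, it holds from some random index on.}

\noindent$\bullet$ {\em Conditional probabilities are regular.}

\noindent$\bullet$ {\em In constructions, the meaning of ``large'' depends only on $m$ and the programme. In proofs, it may also depend on $R$, $H$, $p$ and $\alpha$, and so may the constants $C$.}

\subsection{Simulation lemmas}\label{SL}

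Fix a programme. We define $\gm_t$ and $U_t$ in round $i$ for large $i$. At earlier times, take $\gm_t=0$ and $U_t=B(0,1)$. Write
$$
N=N_i,\qquad u=u_{i+1}>2,\qquad w=w_i=e^{-i},\qquad c=N^{-1/5},\qquad K=\lceil i^3/c^2\rceil .
$$

\noindent{\em Addresses.} By (P2), $S_i$ has at most $N_i^{m+1}$ elements for large $i$. Give each $\sg\in S_i$ an address $a(\sg)\in B(x(\sg),N_i^{-2})$. Choose the addresses one at a time, each at distance at least $N_i^{-m-4}$ from those already chosen for $S_{i-1}$ and $S_i$. This is possible because the excluded part of a diameter of the ball has length at most $4N_i^{-3}$. The addresses of $S_i$ and $S_{i+1}$ are then at least $\kappa=N_{i+1}^{-m-4}$ apart, and $w=o(\kappa)$.

For $\sg'\in S_{i+1}$ define the set of points bound for $\sg'$, and a protected set, by
$$
{\cal D}(\sg')=\bigcup_{\sg\in S_i}\Big\{z\in B(a(\sg),w):\ \Phi_i\big(\sg,w^{-2}(z-a(\sg))\big)=\sg'\Big\},
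$$
$$
\Pi(\sg')=\bigcup_{\sg''\in S_{i+1},\ \sg''\ne\sg'}\Big({\cal D}(\sg'')\cup B(a(\sg''),w_{i+1}^3)\Big).
$$
Call $\sg'$ {\em narrow} if $i^8r(\sg')\le1$, and {\em wide} otherwise. Its {\em action ball} is $B(a(\sg'),\rho)$, where $\rho=i^8r(\sg')$ in the narrow case and $\rho=3u$ in the wide case.

\medskip
\noindent{\em Slots.} A slot consists of consecutive times $t_0,t_0+1,\dots,t_0+2K$. It serves either one wide state, or several narrow states with disjoint action balls. We put $\gm_{t_0}=0$. For each state $\sg'$ served, and $1\le k\le2K$, we put
\begin{equation}\label{gain}
\gm_{t_0+k}(z)=(-1)^{k-1}c\,(z-a(\sg'))\,e_1^T\qquad\mbox{for }z\in B(a(\sg'),\rho)\setminus\Pi(\sg').
\end{equation}
At all other points the step-size is zero. During the slot of a wide state, $U_t$ is its action ball. At all other times of the round, $U_t=B(0,3u)$.

Every state of $S_{i+1}$ is served once. There are $O(\sqrt i)$ possible reaches. By (P2), a narrow action ball meets $O(i^{8m+b})$ others of the same reach, and there are $O(u^mi^{8m+b})$ wide states of each reach. A greedy colouring therefore needs a number of slots which is polynomial in $i$.

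After these comes a {\em closing slot}. It treats one fixed state of $S_{i+1}$ as wide, and its protected set is the union of all the balls $B(a(\sg''),w_{i+1}^3)$, $\sg''\in S_{i+1}$. The slots are placed at the end of the round. For large $i$ they take at most $N^{1/2}$ steps together.

\medskip
\noindent{\em Reading.} In the first $N'\ge N-N^{1/2}$ steps of the round, which precede the slots, $\gm_t$ is $w^2/N'$ times the identity matrix.

\medskip
This completes the construction. We have $B(0,u)\subset U_t\subset B(0,5u)$, and all the small balls around addresses lie in the interior of $U_t$. So do the narrow action balls during their slots. Also, $\sup_z\|\gm_t(z)\|\le3uc=O(t^{-1/6})$.

Put $L=(\log i)^{1/10}$ and $\Lambda=8L^3$, so that $e^{3u\Lambda}=i^{o(1)}$. Since $H(5u)$ is bounded by a power of $\log\log i$, the following hold in round $i$ when $i$ is large:
\begin{equation}\label{L}
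\begin{gathered}
H(5u)\le L,\qquad {\rm Var}\{e_1^TY_t\mid\cf_{t-1}\}\ge1/L,\\
E\{|Y_t|^s+|\ve_t|^s\mid\cf_{t-1}\}\le L\quad(1\le s\le p).
\end{gathered}
\end{equation}
For the variance, note that by (E2), $|e_1^T\ve_t|>(2H(5u))^{-1/\alpha}$ with conditional probability at least $1/2$.

Consider a slot and a state served in it, with address $a$, action ball $B(a,\rho)$ and protected set $\Pi$. Let $d_k=|Z_{t_0+k}-a|$. We say that the iterate is {\em free at $k$} if $Z_{t_0},\dots,Z_{t_0+k}$ all belong to $B(a,\rho)\setminus\Pi$.

\begin{lemma}\label{Tr}
Suppose that (R), (E1) and (E2) hold and that $i$ is large. Then, conditionally on $\cf_{t_0}$:
\begin{description}
\item[(a)] the probability that the iterate is free at $2K$ and $d_{2K}>w_{i+1}^3$ is at most $i^{-2}$;
\item[(b)] for $0<\lambda\le1$, the probability that for some $k\le2K$ it is free at $k-1$ and $d_k>\lambda$ is at most $e^{\Lambda\lambda/2}\sqrt{2d_0/\lambda}+i^{-2}$;
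\item[(c)] except in the closing slot, the probability that for some $k\le2K$ it is free at $k-1$ and $Z_{t_0+k}\in\Pi$ is at most $2i^{-2}$.
\end{description}
\end{lemma}

{\bf Proof.} Let $F(d)=\int_0^ds^{-1/2}e^{-\Lambda s}\,ds$. Then $2\sqrt d\,e^{-\Lambda d}\le F(d)\le2\sqrt d$. For all $d\ge0$ and $v\in\RR$ (see Section \ref{App}),
\begin{equation}\label{Tay}
F(d|1+v|)\le F(d)+\sqrt d\,e^{-\Lambda d}\Big(v-\frac{1+2\Lambda d}4v^2\Big)+C\sqrt d\,|v|^p .
\end{equation}

Suppose that the iterate is free at $2k<2K$. Write $Z=Z_{t_0+2k}$, $Z'=Z_{t_0+2k+1}$ and $d=d_{2k}\le3u$. Let $y$ and $y'$ be the first coordinates of the next two measurements, and put
$$
v=(1+cy)(1-cy')-1=cy-c(1+cy)y'.
$$
Projection on $U_t$ does not increase distances to points of $U_t$. Hence $|Z'-Z|\le cd|y|$. If the iterate is also free at $2k+1$, then $d_{2k+2}\le d|1+v|$.

Write $R_1=e_1^TR$, and let $E'$ denote expectation given $\cf_{t_0+2k}$. Conditioning first on $\cf_{t_0+2k+1}$ and using \eqref{L}, we obtain
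\begin{align*}
E'v&=-c^2R_1(Z)^2-cE'\{(1+cy)(R_1(Z')-R_1(Z))\}\le2c^2L^2d,\\
E'v^2&\ge c^2L^{-1}E'(1+cy)^2\ge c^2/(2L),\\
E'|v|^p&\le Cc^pL .
\end{align*}
Since $\Lambda=8L^3$, the large bracket in \eqref{Tay} has expectation at most $-c^2/(8L)$. Therefore, for large $i$,
$$
E'F(d|1+v|)\le F(d)-c^2\sqrt d\,\Big(\frac{e^{-3u\Lambda}}{8L}-Cc^{p-2}L\Big)\le\Big(1-\frac{c^2}i\Big)F(d).
$$
Let $V_0=F(d_0)$. For $k\ge1$, let $V_k=F(d_{2k})$ if the iterate is free at $2k-1$, and $V_k=0$ otherwise. We have shown that
\begin{equation}\label{V}
E\{V_{k+1}\mid\cf_{t_0+2k}\}\le(1-c^2/i)V_k .
\end{equation}
Now $(1-c^2/i)^K\le e^{-i^2}$, $V_0\le C\sqrt u$ and $F(w_{i+1}^3)\ge e^{-2i}$. So (a) follows from Markov's inequality.

Call a step of the slot {\em large} if $c|e_1^TY_t|>1$. The probability that some step is large is at most $2Kc^pL\le i^{-2}$, because $p>2$. If no step is large, then $d_k\le2d_{k-1}$ whenever the iterate is free at $k-1$. The event in (b) then implies $\max_kV_k\ge F(\lambda/2)$. By \eqref{V} and the maximal inequality, this has probability at most $F(d_0)/F(\lambda/2)$, which proves (b).

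In (c), the set $\Pi$ is covered by at most $2N_{i+1}^{m+1}$ balls of radius $w$, whose centres are at distance at least $\kappa$ from $a$. If $d_{k-1}<\kappa/4$, only a large step can reach them. A step which is actually truncated ends on the boundary of $U_t$, and so misses them. If $d_{k-1}\ge\kappa/4$, the untruncated step lands in a given ball only when $e_1^TY_t$ falls in an $\cf_{t-1}$-measurable interval of length at most $8w/(c\kappa)$. By (E2), the sum of these probabilities over all balls and steps is at most
$$
4KN_{i+1}^{m+1}L\,\big(4w/(c\kappa)\big)^\alpha\le e^{-\alpha i+C\sqrt i}\le i^{-2}.\qquad\diamondsuit
$$

Let $\sg_i$ be the state of $S_i$ whose address is nearest to $Z_{T_i}$, with a fixed rule for ties, and let $x_i=x(\sg_i)$.

\begin{theorem}\label{Sim}
Let $\gm_t$ and $U_t$ be constructed from a programme as above, and suppose that (R), (E1) and (E2) hold. Then, for any initial value $Z_0$:
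\begin{description}
\item[(i)] eventually $\sg_{i+1}=\Phi_i(\sg_i,y_i)$ for some $y_i$ with
$$
|y_i-R(x_i)-\bar\ve_i|\le N_i^{-2/3};
$$
\item[(ii)] for any non-random numbers $N_i^{-1}\le\mu_i\le\lambda_i\le1/i$,
$$
P\Big\{|x_{i+1}-x_i|\le\mu_i,\ \max_{T_i\le t\le T_{i+1}}|Z_t-x_i|>3\lambda_i\Big\}\le3\sqrt{\mu_i/\lambda_i}+O(i^{-2}).
$$
\end{description}
\end{theorem}

{\bf Proof.} In a closing slot the iterate cannot leave the action ball, which is the truncation set. If it enters the protected set, it stays there. By Lemma \ref{Tr}(a), applied in round $i-1$, we therefore have
\begin{equation}\label{park}
|Z_{T_i}-a(\sg_i)|\le w^3
\end{equation}
with probability $1-O(i^{-2})$, whatever happened before that slot.

With probability $1-O(i^{-2})$, the mean of $|Y_t|$ over the reading steps of round $i$ is at most $i^3$. Together with \eqref{park}, this keeps the iterate in $B(a(\sg_i),w)$ during these steps. Let $Z^*$ be its position after them, and put $y_i=w^{-2}(Z^*-a(\sg_i))$. Then $y_i$ is within $w$ of the mean of the $N'$ measurements. So it is within $w+L(w+N^{-2})$ of $R(x_i)+\bar\ve'$, where $\bar\ve'$ is the mean of the $N'$ errors. Since
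$$
E|\bar\ve'-\bar\ve_i|^2\le L(1/N'-1/N)\le2LN^{-3/2},
$$
the bound on $y_i$ in (i) holds with probability $1-O(i^{-2})$.

Let $\sg'=\Phi_i(\sg_i,y_i)$, so that $Z^*\in{\cal D}(\sg')$. This set is protected for every other state. Hence the iterate rests at $Z^*$ until the slot of $\sg'$. By (P1), it starts that slot with $d_0\le2r(\sg')$. If $\sg'$ is wide, it cannot leave the action ball. If $\sg'$ is narrow, Lemma \ref{Tr}(b) with $\lambda=i^8r(\sg')$ bounds the probability of leaving it by $O(i^{-2})$. By parts (a) and (c), with probability $1-O(i^{-2})$ the iterate stays free and ends the slot in $B(a(\sg'),w_{i+1}^3)$. This ball is protected in all later slots of the round, so $\sg_{i+1}=\sg'$. The Borel--Cantelli lemma gives (i).

For (ii), discard the exceptional events above, and suppose that $|x(\sg')-x_i|\le\mu_i$. This inequality is decided before the slots begin. Then $d_0\le2\mu_i$ and $|a(\sg')-x_i|\le2\mu_i$. Outside the slot of $\sg'$ we have $|Z_t-x_i|\le2\mu_i$. Inside it, $|Z_t-x_i|>3\lambda_i$ requires $d_k>\lambda_i$. As $\Lambda\lambda_i\to0$, the result follows from Lemma \ref{Tr}(b). $\diamondsuit$

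\subsection{Sufficient conditions}\label{SC}

\begin{theorem}\label{Main}
For each $m\ge1$ there are non-random Borel functions $\gm_t:\RR^m\to\RR^{m\times m}$ and non-random closed balls $U_t$ with the following properties. We have $\sup_z\|\gm_t(z)\|\to0$, and every bounded set lies in $U_t$ for large $t$. Suppose that (R), (E1) and (E2) hold, and that $R$ has at least one zero of some order. Then, for any initial value $Z_0$:
\begin{description}
\item[(a)] the process \eqref{TSA} converges ($P$-a.s.) to a possibly random zero $\zeta$ of $R$;
\item[(b)] $|Z_t-\zeta|=O\big(t^{-1/(2l)}(\log t)^{31}\big)$ ($P$-a.s.) on the event that $\zeta$ has order $l$;
\item[(c)] on the event that $\zeta$ is regular,
$$
\sqrt t\,(Z_t-\zeta)+R'(\zeta)^{-1}\frac1{\sqrt t}\sum_{s=1}^t\ve_s\longrightarrow0\quad\mbox{in probability.}
$$
\end{description}
\end{theorem}

{\bf Proof.} We apply Theorem \ref{Sim} to a programme which combines a direct search (cf.\ \cite{HJ}) with a finite-difference scheme of the kind used in \cite{Ven} and \cite{Wei}. The programme must recover from an arbitrary state, because the simulation is only eventually correct. Its finite differences must in the end be $o(t^{-1/2})$, because the design point is also the estimator.

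\medskip
\noindent{\em The programme.} {\em Cycle} $j$ consists of the $m+1$ rounds of length $n_j$ which start at time $\tau_j=T_{(m+1)j}$. Write $\fl{x}$ for the largest integer power of 2 not exceeding $x$, and put
$$
\dl_j=n_j^{-1/2},\qquad\theta_j=1-\tau_j/\tau_{j+1},\qquad h_j=\fl{j^{-1/3}\dl_j}.
$$
Since $\tau_j\sim2(m+1)\sqrt j\,e^{\sqrt j}$, we have
\begin{equation}\label{scales}
\theta_j\sim\frac1{2\sqrt j},\qquad\frac{\dl_{j+1}}{\dl_j}=1-\Big(\frac12+o(1)\Big)\theta_j,\qquad\tau_j^{-1/2}\asymp j^{-1/4}\dl_j .
\end{equation}

Fix a large $j_0$. Let $(g_\nu,s^*_\nu)$, $\nu\ge j_0$, list infinitely often every pair $(g,s)$ with $s\in\{1,\frac12,\frac14,\dots\}$ and $g\in s\mathbb{Z}^m$. Arrange the list so that $|g_\nu|+\sqrt m\le u_\nu$ and $s_\nu^*\ge1/\nu$. The programme keeps a counter $\nu$, a centre $z$ and a scale $s$. It begins in cycle $j_0$ with $\nu=j_0$ and a scan with $(z,s)=(g_\nu,s_\nu^*)$. To {\em restart} means to increase $\nu$ by one and begin a scan with $(z,s)=(g_\nu,s^*_\nu)$. Below, $j$ is always the current cycle.

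A {\em scan} fixes $M=\fl{\log j}$ when it begins. It then visits the points $z+(s/M)k$, $k\in\{-M,\dots,M\}^m$, spending one cycle at each. If $y$ is the first reading at a point, the {\em score} of the point is $\fl{\min\{\max(|y|,\dl_j),j\}}$. We say that there is a {\em signal} if $|y|>j^2\dl_j$. At the end of the scan, let $v$ be the first point with the least score, and apply the first of these rules that fits.
\begin{description}
\item[1.] If the score of $v$ exceeds $js$, restart.
\item[2.] If $s\le j^3\dl_j$, pass to calibration with centre $v$.
\item[3.] If $s>j^{-7}$ or there was a signal, begin a scan with centre $v$ and scale $s/2$.
\item[4.] Otherwise, begin another scan with the same centre and scale.
\end{description}

In a {\em calibration} or {\em tracking} cycle the scale is $s=\fl{\dl_j}$, and the design points are $z,z+he_1,\dots,z+he_m$. Here $h=\fl{j^3\dl_j}$ in calibration and $h=h_j$ in tracking. Round the readings $y^{(0)},\dots,y^{(m)}$ to the lattice $j^{-3}\dl_j\mathbb{Z}^m$. Let $\bar y_j$ be their mean, and let $D_j$ be the matrix with columns $(y^{(k)}-y^{(0)})/h$. Calibration keeps the centre and sets $A_{j+1}=D_j$. Tracking sets
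\begin{equation}\label{track}
z_{j+1}=z_j-\theta_jA_j^{-1}\bar y_j,\qquad A_{j+1}=A_j+(D_j-A_j)/j .
\end{equation}
In both cases the entries of $A_{j+1}$ are rounded to multiples of $j^{-3}$. The next cycle is a tracking cycle, unless the present one is {\em aborted}. This happens if a reading has norm greater than $j^6\dl_j$, or if $A_{j+1}$ is singular, or if $\max(\|A_{j+1}\|,\|A_{j+1}^{-1}\|)>j$. The update is then discarded, and a scan begins with centre $z_j$ and scale $\fl{j^9\dl_j}$.

After a tracking step or an abort, the centre is rounded to the lattice $\fl{j^{-3}s}\mathbb{Z}^m$, where $j$ and $s$ refer to the new cycle. Finally, if a design point of the coming cycle $j$ would lie outside $B(0,u_j)$, the programme restarts instead.

Let $S_i$ be the set of states which can be reached in round $i$ under arbitrary readings. Conditions (P1) and (P2) are verified in Section \ref{App}. Take $\gm_t$ and $U_t$ from Section \ref{SL}. Three facts follow directly from the rules, for large $j$.
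\begin{itemize}
\item A scan lasts $O(\log^mj)$ cycles, so $j$ and $\dl_j$ change by factors $1+o(1)$ during it.
\item The scale of a scan is at least $j^3\dl_j/2$.
\item Apart from restarts and rule 3, the centre moves by at most $j^7\dl_j$ in a cycle.
\end{itemize}

\noindent{\em Step 1: the errors.} By \eqref{L}, $E|\bar\ve_i|^2\le L\dl_j^2$ for the rounds of cycle $j$. We use Chebyshev's inequality, the Borel--Cantelli lemma and Theorem \ref{Sim}(i). Eventually the states $\sg_i$ follow the programme, $|\bar\ve_i|\le j\dl_j/2$, and each reading, rounded or not, satisfies
\begin{equation}\label{read}
y=R(x_i)+\bar\ve_i+O(j^{-3}\dl_j),\qquad|y-R(x_i)|\le j\dl_j .
\end{equation}
Let $\Xi_j$ be the matrix with columns $(\bar\ve_{(m+1)j+k}-\bar\ve_{(m+1)j})/h_j$. These matrices are martingale differences, and $E\|\Xi_j\|^2\le Cj^{2/3}\log j$. Hence
\begin{equation}\label{Q}
Q_j=\sum_{k\ge j}\Xi_k/k\quad\mbox{exists and tends to zero ($P$-a.s.).}
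\end{equation}
In Steps 2--4 we analyse the programme along a sample path with these properties.

\medskip
\noindent{\em Step 2: there are finitely many restarts.} Let $z^0$ be a zero of order $l$. Choose a listed pair $(g,s^*)$ such that $|g-z^0|_\infty\le s^*$ and the bounds defining the order hold for $|z-z^0|_\infty\le2s^*$. If there were infinitely many restarts, this pair would be used at arbitrarily late times. We show that no restart follows a sufficiently late use, by proving that all subsequent scans satisfy
\begin{equation}\label{inv}
|z-z^0|_\infty\le s\le s^* .
\end{equation}

A scan satisfying \eqref{inv} visits a point within $\sqrt m\,s/M$ of $z^0$. By \eqref{read}, its least score is at most $C\{(s/M)^l+j\dl_j\}\le js$, so rule 1 does not apply. For the same reason,
$$
|v-z^0|^l\le C\{(s/M)^l+j\dl_j\}.
$$
If rule 3 applies, then
\begin{equation}\label{sig}
j^2\dl_j\le Cs^l .
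\end{equation}
This is clear when $s>j^{-7}$, and follows from \eqref{read} when there was a signal. Since $M$ and $j$ are large, we get $|v-z^0|\le s/2$. So rule 3 preserves \eqref{inv}, as does rule 4.

If $l>1$, then \eqref{sig} shows that the halved scale exceeds $j^3\dl_j$, and rule 2 is never used. Let $l=1$. A calibration starts within $Cj^3\dl_j$ of $z^0$. In a calibration or tracking cycle which is not aborted, $|R(z_j)|\le2j^6\dl_j$. By induction, $|z_j-z^0|\le Cj^6\dl_j$ in such a cycle, and $|z_{j+1}-z^0|\le2j^7\dl_j$. After an abort the centre is therefore within $Cj^7\dl_j$ of $z^0$, and \eqref{inv} holds again.

All design points stay in a fixed bounded set, so the restriction to $B(0,u_j)$ causes no restart either.

\medskip
\noindent{\em Step 3: proof of (a) and (b).} Let $z_j$ and $s_j$ be the centre and scale in cycle $j$, after the last restart. Rule 3 moves the centre by at most $\sqrt m\,s$ and halves $s$. So in a run of consecutive scans, its remaining uses move the centre by at most $2\sqrt m$ times the current scale. A run which follows an abort in cycle $k$ starts with scale at most $k^9\dl_k$. Since $\sum_{k\ge j}k^9\dl_k\le Cj^{10}\dl_j$, the centres converge to a point $\zeta$. For the rounds $i$ of cycle $j$,
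\begin{equation}\label{dist}
|x_i-\zeta|\le C(s_j+j^{10}\dl_j).
\end{equation}

Put $\beta_j=j^{-7}$. Every scan which ends with $s>\beta_j$ halves the scale, while $\beta_j$ changes by a factor $1+o(1)$ during a scan. Calibration, tracking and aborts produce scales below $\beta_j$. Hence $s_j\le2\beta_j$ eventually.

Infinitely often, either a scan ends without a restart or a tracking cycle is not aborted. In the first case $|R(v)|\le2js_j+Cj\dl_j$, and in the second $|R(z_j)|\le2j^6\dl_j$. By continuity, $R(\zeta)=0$. By \eqref{dist}, $|x_{i+1}-x_i|\le i^{-6}$ eventually. Theorem \ref{Sim}(ii) with $\mu_i=i^{-6}$ and $\lambda_i=1/i$, and the Borel--Cantelli lemma, now give (a).

Suppose that $\zeta$ has order $l$. A scan of scale $s$ visits a point at distance at least $s$ from $\zeta$. In a late scan the reading there satisfies
\begin{equation}\label{far}
|y|\ge c_1s^l-j\dl_j .
\end{equation}
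Thus every late scan which ends with $s>(j^9\dl_j)^{1/l}$ has a signal and halves the scale. The argument above, with $\beta_j=(j^9\dl_j)^{1/l}$, gives $|x_i-\zeta|\le Cj^{10}\dl_j^{1/l}$ eventually. Apply Theorem \ref{Sim}(ii) with $\mu_i=i^{11}N_i^{-1/(2l)}$ and $\lambda_i=i^4\mu_i$, for each of the countably many possible $l$. We get $|Z_t-\zeta|=O(i^{15}N_i^{-1/(2l)})$ in round $i$. There $i\asymp\log^2t$ and $t\le C\sqrt i\,N_i$, which proves (b).

\medskip
\noindent{\em Step 4: at a regular limit, tracking becomes permanent.} Fix a regular zero $z^0$ and suppose that $\zeta=z^0$. Put $J=R'(z^0)$ and $\Delta_j=z_j-z^0$. By \eqref{read}, $D_j=J+\Xi_j+o(1)$ in tracking cycles. By \eqref{track} and \eqref{Q}, the matrices $\tilde A_j=A_j-J+Q_j$ then satisfy
\begin{equation}\label{A}
\tilde A_{j+1}=(1-1/j)\tilde A_j+o(1/j).
\end{equation}
Let $\bar\xi_j$ be the mean of $\ve_t$ over cycle $j$. While $A_j$ is close to $J$, \eqref{track} and \eqref{read} also give
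\begin{equation}\label{D}
\Delta_{j+1}=(1-\theta_j)\Delta_j+\theta_j\big\{B_j\Delta_j+O(h_j)-A_j^{-1}\bar\xi_j\big\},
\end{equation}
where $\|B_j\|\le C\|A_j-J\|+o(1)$. The rounding errors are absorbed in the remainders.

By \eqref{far}, every late scan with $s>j^3\dl_j$ halves the scale. So every late run of scans leads to calibration. Unless tracking is eventually permanent, there are therefore arbitrarily late calibrations. Consider one of them. Rule 1 did not apply just before it, so $|R(z_j)|\le Cj^4\dl_j$, and hence $|\Delta_j|\le Cj^4\dl_j$. By \eqref{read}, $D_j=J+o(1)$. Thus the calibration is not aborted, and tracking begins with $A_j$ close to $J$ and $|\Delta_j|\le j^5\dl_j$.

If this happens late enough, \eqref{A} keeps $A_j$ so close to $J$ that the tests on $A_{j+1}$ are passed and $\|B_j\|\le1/4$. By \eqref{D} and \eqref{scales}, the bound $|\Delta_j|\le j^5\dl_j$ then implies
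$$
|\Delta_{j+1}|\le\big(1-\tfrac34\theta_j+o(\theta_j)\big)j^5\dl_j\le(j+1)^5\dl_{j+1}.
$$
The readings stay below $j^6\dl_j$, and no cycle is ever aborted. So tracking is eventually permanent. By \eqref{A}, $A_j\to J$, and hence $B_j\to0$.

\medskip
\noindent{\em Step 5: proof of (c).} There are countably many regular zeros, so it suffices to work on the event $\Omega_0=\{\zeta=z^0\}$. The symbols $O_P$ and $o_P$ refer to this event. Multiplying \eqref{D} by $\tau_{j+1}$, we find that $X_j=\tau_j\Delta_j$ eventually satisfies
\begin{equation}\label{X}
X_{j+1}=X_j+(\tau_{j+1}-\tau_j)\Big\{\frac{B_jX_j}{\tau_j}+O(h_j)\Big\}-A_j^{-1}\sum_{\tau_j<t\le\tau_{j+1}}\ve_t .
\end{equation}

Let $\ve'_t=\ve_t$ if $|Z_{t-1}-z^0|\le1$, and $\ve'_t=0$ otherwise. Fix $\eta\in(0,1)$. Let $G_k=A_k^{-1}-J^{-1}$ if cycle $k$ starts in a tracking state and this matrix has norm at most $\eta$, and let $G_k=0$ otherwise. Then $G_k$ is a function of $Z_{\tau_k}$. So
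$$
W_j=J^{-1}\sum_{t\le\tau_j}\ve'_t,\qquad W'_j=\sum_{k<j}G_k\sum_{\tau_k<t\le\tau_{k+1}}\ve'_t
$$
are martingales, with $E|W_j|^2\le C\tau_j$ and $E|W_j'|^2\le C\eta^2\tau_j$. On $\Omega_0$ these modifications affect only finitely many terms of \eqref{X}.

Put $X_j^*=\max_{k\le j}\tau_k^{-1/4}|X_k|$. By \eqref{scales}, $h_k=o(\tau_k^{-1/2})$. Also $\tau_{k+1}\le2\tau_k$, so $\sum_{k<j}(\tau_{k+1}-\tau_k)\tau_k^{-3/4}\le8\tau_j^{1/4}$. Summing \eqref{X}, we obtain on $\Omega_0$, for all $j$,
\begin{equation}\label{sum}
|X_j+W_j+W'_j|\le\chi_\eta+\eta\tau_j^{1/2}+8\eta\,\tau_j^{1/4}X_j^*,
\end{equation}
where $\chi_\eta$ is a finite random variable. Doob's inequality, applied on each range $2^n\le\tau_k<2^{n+1}$, gives
$$
E\max_{k\le j}\tau_k^{-1/2}|W_k+W'_k|^2\le C\tau_j^{1/2}.
$$
With $\eta=1/16$, inequality \eqref{sum} therefore shows that $X_j^*=O_P(\tau_j^{1/4})$. Using this in \eqref{sum} with $\eta$ arbitrarily small, we get
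\begin{equation}\label{grid}
X_j+W_j=o_P(\tau_j^{1/2}).
\end{equation}

It remains to treat a general time $t$, in a round $i$ of cycle $j$. We have $t/\tau_j\to1$ and $\sum_{\tau_j<s\le t}\ve'_s=o_P(\sqrt t)$. By \eqref{D} and \eqref{grid},
$$
z_{j+1}-z_j=O_P(\theta_j\dl_j)=o_P(h_j).
$$
So $|x_{i+1}-x_i|\le3h_j$ on $\Omega_0$, outside an event whose probability tends to zero. Theorem \ref{Sim}(ii) with $\mu_i=3h_j$ and $\lambda_i=j^{-3/10}\dl_j$ gives
$$
Z_t-z_j=O_P(j^{-3/10}\dl_j)=o_P(t^{-1/2}).
$$
Together with \eqref{grid}, this proves (c). $\diamondsuit$

\begin{corollary}\label{CLT}
Let $\gm_t$ and $U_t$ be as in Theorem \ref{Main}, and suppose that (R), (E1) and (E2) hold. Suppose also that $R$ has a unique zero $z^0$, which is regular with $J=R'(z^0)$, and that $E\{\ve_t\ve_t^T\mid\cf_{t-1}\}\to\Sigma$ ($P$-a.s.), where $\Sigma$ is non-random. Then $Z_t\to z^0$ ($P$-a.s.), and $\sqrt t\,(Z_t-z^0)$ converges in distribution to $N\big(0,J^{-1}\Sigma(J^{-1})^T\big)$.
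\end{corollary}

{\bf Proof.} The martingale differences $\ve_t'$ of Step 5 eventually equal $\ve_t$, and they have bounded conditional moments of order $p>2$. Apply the martingale central limit theorem and Theorem \ref{Main}(c). $\diamondsuit$

\begin{remark}
{\rm The exponent in (b) cannot be improved uniformly over functions with a zero of order $l$. This is the standard two-point argument (cf.\ \cite{CDLZ}). Two such functions on the line, with zeros a distance $d$ apart, can differ by $O(d^l)$ everywhere. They cannot be distinguished by $t$ measurements with Gaussian errors when $td^{2l}$ is small. We have not tried to reduce the power of the logarithm.}
\end{remark}

\begin{remark}
{\rm The convergence results of \cite{Sh} allow time-varying regression functions and discrete or degenerate errors, which Theorem \ref{Main} does not. However, (E2) was used only inside the slots, and these form a non-random set of times of density zero. If only (E1) is known, one may add an independent variable, uniform on $[-1,1]$, to the first coordinate of $Y_t$ at those times. The sum of the added variables is $o_P(\sqrt t)$. Hence (a)--(c) hold for this randomised procedure, with the original errors in (c).}
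\end{remark}

Our last result shows that step-sizes of the usual order cannot adapt to $J$ unless they vary over distances of order $t^{-1/2}$. It is proved in Section \ref{App}.

\begin{proposition}\label{Nec}
Let $\gm_t$ and $U_t$ be non-random, and let $U_t$ contain a fixed neighbourhood of $z^0$ for large $t$. Suppose that $\sup_tt\|\gm_t(z^0)\|<\infty$ and that, for every $M>0$,
$$
\sup_{|z-z^0|\le M/\sqrt t}t\,\|\gm_t(z)-\gm_t(z^0)\|\to0 .
$$
Let $R(z)=J(z-z^0)$, and let the errors be independent standard normal vectors. Then \eqref{eff} holds for at most one invertible matrix $J$.
\end{proposition}

\subsection{Examples}

Throughout this subsection, $\gm_t$ and $U_t$ are those of Theorem \ref{Main}.

\medskip
\noindent{\bf Example 1} Let $m=1$ and $R(z)=\pm(z-z^0)^l$, where $l$ is a positive integer. Let the errors be i.i.d., with mean zero, a bounded density and a finite third moment. In \cite{Sh}, Example 1, convergence is proved for the minus sign and odd $l$. By Theorem \ref{Main}, one procedure gives $|Z_t-z^0|=O(t^{-1/(2l)}(\log t)^{31})$ for both signs and every $l$. This includes even $l$, for which $R$ does not change sign. For $l=1$ the same procedure is efficient.

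\medskip
\noindent{\bf Example 2} Let $X_1,X_2,\dots$ be i.i.d.\ Gamma$(\theta,1)$, as in \cite{Sh}, Example 2, and let $\psi=(\log\Gamma)'$. The function $\phi(z)=(z+\sqrt{z^2+4})/2$ maps $\RR$ onto $(0,\infty)$. Take $Y_t=\log X_t-\psi(\phi(Z_{t-1}))$. Then
$$
R(z)=\psi(\theta)-\psi(\phi(z)),\qquad\ve_t=\log X_t-\psi(\theta).
$$
We have $0<\psi'(x)\le(1+x)/x^2$, $0<\phi'<1$ and $1/\phi(z)\le1+|z|$. So (R) holds, and the only zero of $R$ is regular. The errors have a bounded density, moments of all orders and variance $\psi'(\theta)$. By Corollary \ref{CLT}, $\phi(Z_t)$ is strongly consistent, and $\sqrt t\,(\phi(Z_t)-\theta)$ is asymptotically $N(0,1/\psi'(\theta))$. This is the Cram\'er--Rao bound, although the Fisher information does not enter the step-size.

\medskip
\noindent{\bf Example 3} Let $R:\RR^m\to\RR^m$ be any polynomial map which has a real zero, and whose real zeros are all regular. Let the errors be i.i.d.\ $N(0,\Sigma)$ with $\Sigma$ positive definite. Then $Z_t$ converges to a zero and is efficient there, whatever local minima $|R|^2$ may have. In particular, this covers $R(z)=J(z-z^0)$ for all invertible $J$ at once. By comparison, the averaging theorem of \cite{PJ} requires all eigenvalues of $J$ to have negative real parts.

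\section{Appendix}\label{App}

{\bf Proof of \eqref{Tay}.} For $|v|\le1/2$, let $f(v)=F(d(1+v))$. Then
$$
f'(v)=\sqrt d\,(1+v)^{-1/2}e^{-\Lambda d(1+v)},\qquad f''(0)=-\tfrac12\sqrt d\,e^{-\Lambda d}(1+2\Lambda d).
$$
Also $|f'''(v)|\le C\sqrt d\,(1+\Lambda d)^2e^{-\Lambda d/2}\le C'\sqrt d$, with absolute constants. Since $|v|^3\le|v|^p$, Taylor's formula gives \eqref{Tay}.

For $|v|>1/2$, the left side of \eqref{Tay} is at most $2\sqrt d\,(1+|v|)^{1/2}$. The middle term on the right has absolute value at most $C\sqrt d\,v^2$. Both are bounded by a constant times $\sqrt d\,|v|^p$. $\diamondsuit$

\medskip
\noindent{\bf Verification of (P1) and (P2) in Theorem \ref{Main}.} Give a state of scale $s$, in round $i$ of cycle $j$, the reach
$$
r=\fl{\min(2j^8s,4u_i)} .
$$
Since $s\ge\dl_j/2$, we have $r\ge1/N_i$.

A move into a scan of scale $s$ has length at most $Cs$, unless it is a restart. A move into a calibration or tracking state has length at most $Cj^7\dl_j$. Here $C$ depends only on $m$. Every move has length at most $2u_i$, and after a restart $s\ge1/j$. So, if $j_0$ is large, every move has length at most $\min(j^8s,2u_i)\le r$. This is (P1).

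All design points of cycle $j$ lie in the lattice $\fl{j^{-3}s}\mathbb{Z}^m$. Indeed, the offsets $s/M$ and $h$ are multiples of its mesh. After a restart, an abort or a tracking step, the centre is on the lattice by construction. In all other transitions the new lattice contains the old one. For each $s$, a ball of radius $r\le2j^8s$ contains at most $Cj^{11m}$ lattice points.

A state is determined by its design point and the following data:
\begin{itemize}
\item the type of the cycle, the counter $\nu\le j$ and the scale;
\item in a scan, the number $M$, the indices of the current point and of the best point so far, the least score so far, and whether there has been a signal;
\item in calibration or tracking, the rounded matrix $A_j$ of norm at most $j$ (if it is defined), and either the rounded readings of the cycle, of norm at most $2j^6\dl_j$, or a mark that a reading was too large.
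\end{itemize}
Scales and scores are powers of 2 between $\dl_j/2$ and $j$, so they take $O(\sqrt j)$ values. Every other item takes a number of values which is polynomial in $j$. Hence (P2) holds with $b$ depending only on $m$. $\diamondsuit$

\medskip
\noindent{\bf Proof of Proposition \ref{Nec}.} Suppose that \eqref{eff} holds for $J$. Put $\Delta_s=Z_s-z^0$ and $\Gamma_s=s\gm_s(z^0)$. Then $\Delta_t=O_P(t^{-1/2})$.

Run the recursion without truncation from time $t$ to time $2t$, and stop it when $\sqrt t\,|\Delta_s|$ first exceeds $M$. For large $t$, the step-sizes used have norm at most $C/t$, where $C$ does not depend on $M$. By the inequalities of Gronwall and Doob, the maximum of $|\Delta_s|$ for the stopped process is at most $C|\Delta_t|$ plus a variable with second moment at most $C/t$. Letting $M$ grow, we find that
$$
\max_{t\le s\le2t}|\Delta_s|=O_P(t^{-1/2}).
$$
In particular, no truncation occurs on this interval, with probability tending to one.

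By \eqref{eff}, the process $\Theta_s=s\Delta_s+J^{-1}\sum_{k\le s}\ve_k$ is $o_P(\sqrt s)$. In the absence of truncation,
$$
\Theta_s-\Theta_{s-1}=\Delta_{s-1}+s\gm_s(Z_{s-1})J\Delta_{s-1}+\big(s\gm_s(Z_{s-1})+J^{-1}\big)\ve_s .
$$
Sum this over $t<s\le(1+h)t$, for fixed $h\in(0,1]$. The first two terms contribute $O_P(h\sqrt t)$, uniformly in $h$. By the assumption on $\gm_s$, replacing $s\gm_s(Z_{s-1})$ by $\Gamma_s$ in the last term changes the sum by $o_P(\sqrt t)$. So the centred Gaussian vector $\sum(\Gamma_s+J^{-1})\ve_s$ is $O_P(h\sqrt t)+o_P(\sqrt t)$. It follows that
$$
\limsup_{t\to\infty}\frac1t\sum_{t<s\le(1+h)t}\|\Gamma_s+J^{-1}\|^2\le Ch^2,
$$
with $C$ independent of $h$. If the same holds for a second matrix $\tilde J$, then $h\|J^{-1}-\tilde J^{-1}\|^2\le Ch^2$ for all $h\in(0,1]$. Hence $J=\tilde J$. $\diamondsuit$

\end{document}
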